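# The Dennis-Moré theorem for stratified generalized equations and a conjecture of Dontchev

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev's Dennis-Moré theorem for the inclusion $f(x)+F(x)\ni0$ gives one necessary condition for a convergent quasi-Newton sequence to be q-superlinear, and a different sufficient one. We determine when the necessary condition is already sufficient. Let $F$ be a definable (for instance, semialgebraic) monotone mapping on $\mathbb R^n$, or the subdifferential of a definable lower semicontinuous function. Then the condition is sufficient exactly when the Jacobian of $f$ at the solution avoids a closed null set which contains no positive definite matrix. Neither strong subregularity nor a bound on the quasi-Newton matrices is needed. For definable monotone $F$ and bounded, uniformly positive definite matrices, the condition forces the error ratios either to tend to zero or eventually to stay above a positive constant, whatever the Jacobian. Under strong subregularity, the second case can occur exactly when certain singular directions form a cycle. Dontchev's conjecture for polyhedral variational inequalities turns out to be false under strong subregularity alone. We find the exact hypothesis it requires when the matrices are bounded, and prove it for strongly subregular monotone problems when they are also uniformly positive definite.

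**Key words.** quasi-Newton method, generalized equation, variational inequality, q-superlinear convergence, strong subregularity, o-minimal structure.

**AMS subject classifications.** 49J53, 49M15, 65K15, 90C53.

---

Consider the generalized equation

$$f(x)+F(x)\ni0,\tag{1}$$

where $f:X\to Y$ and $F:X\rightrightarrows Y$ act between Banach spaces, and the quasi-Newton iteration

$$f(x_k)+B_k(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad k=0,1,\dots,\tag{2}$$

with $B_k\in\mathcal L(X,Y)$. Throughout, $\bar x$ is a solution of (1) at which $f$ is Fréchet differentiable. We write

$$A=Df(\bar x),\quad E_k=B_k-A,\quad e_k=x_k-\bar x,\quad s_k=x_{k+1}-x_k,\quad r_k=\frac{\|e_{k+1}\|}{\|e_k\|}.$$

By a *quasi-Newton sequence* we mean a sequence $\{x_k\}$, taken together with $\{B_k\}$, which satisfies (2), converges to $\bar x$, and has $e_k\ne0$ and $s_k\ne0$ for all $k$. It is *q-superlinear* when $r_k\to0$. The distance from a point to a set is denoted by $d$, with $d(y,\emptyset)=\infty$.

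For a smooth equation in $\mathbb R^n$ with nonsingular $A$, Dennis and Moré [7] proved that q-superlinear convergence is equivalent to $E_ks_k=o(\|s_k\|)$. In Dontchev's extension to (1), the equivalence splits into two implications [8, Theorem 3].

**Theorem 1** (Dontchev). *Let $f$ be differentiable around $\bar x$, with $Df$ continuous at $\bar x$. Every q-superlinear quasi-Newton sequence satisfies*

$$\lim_{k\to\infty}\frac{d(0,f(\bar x)+E_ks_k+F(x_{k+1}))}{\|s_k\|}=0.\tag{3}$$

*If $H(x)=f(\bar x)+A(x-\bar x)+F(x)$ is strongly metrically subregular at $\bar x$ for $0$, then every quasi-Newton sequence with*

$$\lim_{k\to\infty}\frac{\|E_ks_k\|}{\|s_k\|}=0\tag{4}$$

*is q-superlinear.*

Examples in [8] show that neither implication can be reversed in general. That paper ends with a conjecture about the case where $F=N_C$ is the normal cone mapping of a convex polyhedron. Let $K=T_C(\bar x)\cap f(\bar x)^\perp$ be the critical cone, $T_C(\bar x)$ being the tangent cone. The conjecture is that a quasi-Newton sequence is q-superlinear if and only if

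$$\lim_{k\to\infty}\frac{d(0,E_ks_k+N_K(e_{k+1}))}{\|s_k\|}=0.\tag{5}$$

Theorem 1 has since been extended to nonsmooth $f$ [1, 5], to inexact steps [5, 6] and to subregularity of higher order [14]. In constrained optimization there is a parallel line of work, going back to Boggs, Tolle and Wang [2] and Bonnans [4], in which a projection of the Hessian error characterizes primal superlinear convergence; see also [12, 15, 17]. Those results use polyhedral structure together with second-order conditions or error bounds. We know of no published answer to the conjecture.

Our main result, Theorem 2, turns the first half of Theorem 1 into an equivalence for a class of mappings on $\mathbb R^n$ which we call stratified. The only hypothesis on $f$ is that $A$ avoid a closed null set, and this set cannot be made smaller. For definable monotone $F$ and bounded, uniformly positive definite $B_k$, Theorem 3 describes what happens on that set. Theorem 4 treats arbitrary maximal monotone mappings, for bounded $B_k$ and almost all perturbations of $f$. Theorem 5 and the examples after it settle the conjecture.

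**Definition** (strong metric subregularity). *A mapping $H:X\rightrightarrows Y$ with $0\in H(\bar x)$ is strongly metrically subregular at $\bar x$ for $0$ if, for some $\kappa>0$, one has $\|x-\bar x\|\le\kappa\,d(0,H(x))$ for all $x$ near $\bar x$.*

The reference point will always be $(\bar x,0)$, so we simply say *strongly subregular*. Put $G(x)=f(\bar x)+F(x)$. Then $0\in G(\bar x)$, and (2) says that

$$v_{k+1}:=f(\bar x)-f(x_k)-B_ks_k\in G(x_{k+1}).\tag{6}$$

When $x_k\to\bar x$, differentiability at $\bar x$ gives

$$Ae_{k+1}+v_{k+1}+E_ks_k=f(\bar x)+Ae_k-f(x_k)=o(\|e_k\|).\tag{7}$$

We also write $m_k=\|e_k\|+\|e_{k+1}\|$, so that $\|s_k\|\le m_k$.

We begin with an elementary tool. Its direct part follows the argument in [8]; for $Q\equiv\{0\}$ see also [6, Theorem 6.3].

**Proposition** (testing the error against a mapping). *Every q-superlinear quasi-Newton sequence satisfies (3). Moreover, for any $Q:X\rightrightarrows Y$ with $0\in Q(\bar x)$, the following are equivalent:*

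*(i) the mapping $x\mapsto H(x)-Q(x)$ is strongly subregular;*

*(ii) every quasi-Newton sequence with $d(0,E_ks_k+Q(x_{k+1}))=o(\|s_k\|)$ is q-superlinear.*

**Proof.** If $r_k\to0$, then $\|s_k\|/\|e_k\|\to1$, and (7) gives $E_ks_k+v_{k+1}=o(\|s_k\|)$. By (6), this implies (3).

For a sequence as in (ii) and large $k$, choose $w_{k+1}\in Q(x_{k+1})$ with $E_ks_k+w_{k+1}=o(\|s_k\|)$. Subtracting this from (7), we get

$$Ae_{k+1}+v_{k+1}-w_{k+1}=o(m_k).\tag{8}$$

The left side belongs to $H(x_{k+1})-Q(x_{k+1})$. Hence (i) yields $\|e_{k+1}\|\le\varepsilon_km_k$ with $\varepsilon_k\to0$. Thus $r_k\le\varepsilon_k/(1-\varepsilon_k)$ for large $k$, and (ii) holds.

Now let (i) fail. Then there are $z_j\to\bar x$, $z_j\neq\bar x$, and $a_j\in G(z_j)$, $b_j\in Q(z_j)$ with

$$A(z_j-\bar x)+a_j-b_j=o(\|z_j-\bar x\|).$$

Passing to a subsequence, we may assume $\|z_{j+1}-\bar x\|\le\frac12\|z_j-\bar x\|$. Let $\{x_k\}$ be the sequence $z_2,z_1,z_4,z_3,\dots$. It converges to $\bar x$, has $\|s_k\|\ge m_k/4$ for all $k$, and has $r_k\ge2$ infinitely often. When $x_{k+1}=z_j$, use the Hahn-Banach theorem to choose $B_k\in\mathcal L(X,Y)$ with $B_ks_k=f(\bar x)-f(x_k)-a_j$. Then (6) holds with $v_{k+1}=a_j$, and (7) gives $E_ks_k+b_j=o(m_k)=o(\|s_k\|)$. So (ii) fails. ∎

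With $Q\equiv\{0\}$ we recover Theorem 1. From now on we take $Q=G$, which corresponds to condition (3). Thus, whenever (3) holds, we have (8) with $v_{k+1},w_{k+1}\in G(x_{k+1})$. The mapping in (i) becomes

$$x\mapsto A(x-\bar x)+F(x)-F(x).\tag{9}$$

The sufficiency of (3) is therefore governed by the jumps of $F$, that is, by the differences of two of its values at one point. We show next that, for large classes of mappings, the jumps can cancel $A(x-\bar x)$ only for exceptional $A$.

In the rest of the paper $X=Y=\mathbb R^n$. A matrix $A$, symmetric or not, is *positive definite* if $\langle Ah,h\rangle>0$ for all $h\ne0$. *Definable* means definable in a fixed o-minimal structure on the real field; the reader may substitute "semialgebraic". Sets described by first-order formulas involving definable sets are definable. We use the following standard facts [10].

* A definable set-valued mapping has a definable selection on its domain. The domain of a definable function splits into finitely many definable $C^1$ manifolds, on each of which the function is $C^1$.
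* A bounded definable function of $t>0$ has a limit as $t\downarrow0$. Each point in the closure of a definable set is the limit, as $t\downarrow 0$, of a definable curve in that set.
* For a nonempty definable set $\Gamma$, $\dim(\operatorname{cl}\Gamma\setminus\Gamma)<\dim\Gamma$. Definable functions do not increase dimension. If all nonempty fibers of a definable function have dimension $q$, the dimension of its domain exceeds that of its image by $q$. A definable subset of $\mathbb R^N$ of dimension less than $N$ has Lebesgue measure zero.

**Definition** (stratified mapping). *A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is stratified if its domain is covered by finitely many definable $C^1$ submanifolds $M$ of $\mathbb R^n$ such that, for every $x\in M$, the set $F(x)-F(x)$ is orthogonal to the tangent space $T_M(x)$.*

Every definable monotone mapping is stratified. To see this, take a definable selection $\sigma$ of $F$ and split $\operatorname{dom}F$ into manifolds $M$ on which $\sigma$ is continuous. For $x,x'\in M$ and $v\in F(x)$ we have $\langle\sigma(x')-v,x'-x\rangle\ge0$. Letting $x'\to x$ within $M$ along the directions $\pm h\in T_M(x)$ gives $\sigma(x)-v\perp h$.

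The Clarke subdifferential of a definable lower semicontinuous function $g$ is also stratified, and hence so is the limiting subdifferential. This follows from the projection formula of Bolte, Daniilidis, Lewis and Shiota [3]: $\operatorname{dom}g$ splits into finitely many definable $C^1$ manifolds $M$ such that all Clarke subgradients at $x\in M$ have the same projection on $T_M(x)$. In particular, normal cone mappings of closed definable sets are stratified, whether or not the sets are convex. Finally, adding an arbitrary function to $F$ preserves the property.

**Lemma** (cancellation by jumps). *Let $F$ be stratified and $\bar x\in\operatorname{dom}F$. There is a null set $\Sigma_0\subset\mathbb R^{n\times n}$ with the following property. If $A\in\mathbb R^{n\times n}$, $z_j\to\bar x$, $z_j\ne\bar x$, and*

$$\frac{z_j-\bar x}{\|z_j-\bar x\|}\to u,\qquad d\big(0,A(z_j-\bar x)+F(z_j)-F(z_j)\big)=o(\|z_j-\bar x\|),\tag{10}$$

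*then $A\in\Sigma_0$ and $\langle Au,u\rangle=0$.*

**Proof.** Let $M$ be one of the manifolds in the definition, of dimension $q\ge1$, and let $P(x)$ be the orthogonal projector onto $T_M(x)$. The set

$$\Gamma=\Big\{\Big(x,\frac{x-\bar x}{\|x-\bar x\|},P(x)\Big)\ \Big|\ x\in M\setminus\{\bar x\}\Big\}$$

is definable of dimension $q$. Put $\Lambda_M=\{(u,P)\mid(\bar x,u,P)\in\operatorname{cl}\Gamma\}$. Since $\{\bar x\}\times\Lambda_M\subset\operatorname{cl}\Gamma\setminus\Gamma$, we have $\dim\Lambda_M\le q-1$.

For $(u,P)\in\Lambda_M$, the vector $u$ has norm one and $P$ is an orthogonal projector of rank $q$. So the matrices $A$ with $PAu=0$ form a subspace of dimension $n^2-q$. Consequently the definable set

$$\{(u,P,A)\mid(u,P)\in\Lambda_M,\ PAu=0\}$$

has dimension at most $n^2-1$, and its projection $\Sigma_M$ on the last factor is null. Let $\Sigma_0$ be the union of the finitely many sets $\Sigma_M$.

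Next we check that $Pu=u$ for $(u,P)\in\Lambda_M$. This is the definable form of a classical fact of Whitney [16]. Take a definable curve in $\Gamma$ tending to $(\bar x,u,P)$, with first component $x(t)$. For small $t>0$ the curve $x(\cdot)$ is $C^1$. Moreover $x'(t)\ne0$ for small $t$, since otherwise the definable set $\{t\mid x'(t)=0\}$ would contain an interval $(0,t_0)$, on which $x(t)=\bar x$. The unit vectors $x'(t)/\|x'(t)\|\in T_M(x(t))$ have a limit $h$, and $Ph=h$. Given $\varepsilon\in(0,1)$, for small $t$ the derivative $x'(t)$ lies in the closed convex cone $\{y\mid\langle y,h\rangle\ge(1-\varepsilon)\|y\|\}$. By integration so does $x(t)-\bar x$, whence $\langle u,h\rangle\ge1-\varepsilon$. Thus $u=h$.

Now let (10) hold. Definable manifolds of dimension zero are finite. Hence, along a subsequence, the points $z_j$ lie in one manifold $M$ of positive dimension and $P(z_j)\to P$, with $(u,P)\in\Lambda_M$. Since $P(z_j)$ annihilates $F(z_j)-F(z_j)$, (10) gives $PAu=0$. Therefore $A\in\Sigma_M$ and $\langle Au,u\rangle=\langle Au,Pu\rangle=\langle PAu,u\rangle=0$. ∎

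**Theorem 2** (Dennis-Moré for stratified mappings). *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be stratified, let $\bar x\in\operatorname{dom}F$, and let $\Sigma$ be the set of matrices $A$ for which the mapping (9) is not strongly subregular. Then $\Sigma$ is closed, has Lebesgue measure zero, and contains no positive definite matrix. Furthermore, let $f$ be any function, differentiable at $\bar x$, for which $\bar x$ solves (1).*

*(a) If $Df(\bar x)\notin\Sigma$, a quasi-Newton sequence is q-superlinear if and only if it satisfies (3).*

*(b) If $Df(\bar x)\in\Sigma$, some quasi-Newton sequence satisfies (3) and is not q-superlinear.*

**Proof.** Suppose (9) is strongly subregular with constant $\kappa$, and let $\|A'-A\|\le1/(2\kappa)$. By the triangle inequality, the mapping (9) with $A'$ in place of $A$ is strongly subregular with constant $2\kappa$. Hence $\Sigma$ is closed.

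For each $A\in\Sigma$ there is a sequence satisfying (10). The Lemma gives $A\in\Sigma_0$ and $\langle Au,u\rangle=0$ for a unit vector $u$. So $\Sigma$ is null and contains no positive definite matrix. Statements (a) and (b) follow from the Proposition with $Q=G$. ∎

For $F\equiv\{0\}$ the set $\Sigma$ consists of the singular matrices, and (a) is the theorem of Dennis and Moré. In the example used in [8] to show that (3) is not sufficient, $f\equiv0$ and $F(x)=x$ on $\mathbb R$. There $\Sigma=\{0\}$, so that example uses the only exceptional value of the derivative.

Strong subregularity of $H$ plays no role in Theorem 2, and $\bar x$ need not even be an isolated solution. For instance, let $f(x)=x$ and let $F$ be the normal space mapping of the unit sphere. Every point of the sphere solves (1), and (a) applies at each of them.

If $B_ks_k\to0$, in particular if $\{B_k\}$ is bounded, definiteness is needed only in critical directions. Let $F=N_C$ for a closed convex definable set $C$, such as the cone of positive semidefinite matrices. Suppose that $\langle Au,u\rangle\ne0$ for all nonzero $u\in K=T_C(\bar x)\cap f(\bar x)^\perp$. Then (3) and $B_ks_k\to0$ imply $r_k\to0$. Indeed, otherwise (8) shows that a subsequence of $\{x_{k+1}\}$ satisfies (10) with some $u\in T_C(\bar x)$. The normals $-f(x_k)-B_ks_k\in N_C(x_{k+1})$ have nonnegative inner product with $e_{k+1}$ and converge to $-f(\bar x)\in N_C(\bar x)$. Hence $u\in K$, which contradicts the Lemma.

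We now turn to exceptional Jacobians. The construction behind Theorem 2(b) puts no restriction on $B_k$. Suppose instead that, for some $\beta\ge\alpha>0$,

$$\langle B_kh,h\rangle\ge\alpha\|h\|^2\quad\text{and}\quad\|B_k\|\le\beta\qquad\text{for all }h\text{ and }k.\tag{11}$$

Then a slow step constrains the step after it, and the sufficiency of (3) depends on how slow steps can be chained. The tangent cone at the origin to a set $S\ni0$ is the closed cone of all limits of $h_j/t_j$ with $h_j\in S$ and $t_j\downarrow0$.

**Definition** (singular pairs and cycles). *A pair $(u,a)$ with $\|u\|=1$ is singular if $(u,a,a+Au)$ is tangent at the origin to*

$$S_2=\{(x-\bar x,v,w)\mid v,w\in G(x)\}.$$

*Singular pairs $(u_1,a_1),\dots,(u_l,a_l)$, $l\ge1$, form a cycle if, with indices taken modulo $l$,*

$$\langle a_{i+1},u_i\rangle>\langle Au_i,u_{i+1}\rangle\quad\text{for all }i.\tag{12}$$

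When $F$ is stratified, the Lemma gives $\langle Au,u\rangle=0$ for every singular pair. In the example $f\equiv0$, $F(x)=x$, the pair $(1,1)$ is a cycle of length one.

**Theorem 3** (Dennis-Moré for positive definite matrices). *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be definable and monotone, and let $f$ be differentiable at the solution $\bar x$.*

*(a) For all $\beta\ge\alpha>0$ there is $\eta>0$ such that a quasi-Newton sequence obeying (11) is q-superlinear if and only if it satisfies (3) and $r_k<\eta$ for infinitely many $k$.*

*(b) If there is a cycle of singular pairs, then some quasi-Newton sequence with symmetric $B_k$ satisfies (3) and (11), for some $\alpha,\beta$, and is not q-superlinear.*

*(c) If there is no such cycle and $H$ is strongly subregular, then a quasi-Newton sequence obeying (11), for any $\beta\ge\alpha>0$, is q-superlinear if and only if it satisfies (3).*

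**Proof.** Let $S\ni0$ be definable and let $h$ be tangent to $S$ at the origin. The bounded definable function $t\mapsto d(th,S)/t$ has a limit as $t\downarrow0$, and this limit must be zero. Therefore

$$\text{there are points }h(t)\in S,\ t>0,\text{ with }h(t)=th+o(t).\tag{13}$$

Let $T$ be the tangent cone at the origin to $\{(x-\bar x,v)\mid v\in G(x)\}$, and let $D$ be the closure of its projection on the first factor. By (13) and the monotonicity of $G$, the set $T$ is monotone. If $(u,a),(0,b)\in T$, then $\langle a-\lambda b,u\rangle\ge0$ for all $\lambda>0$. Hence

$$\langle b,u\rangle\le0\quad\text{whenever }(0,b)\in T\text{ and }u\in D.\tag{14}$$

To prove (a), we claim that for some $\eta\in(0,1]$ no triple $(u,p,b)$ satisfies

$$\begin{gathered}u\in D,\quad\|u\|=1,\quad\langle Au,u\rangle=0,\quad(p,b)\in T,\quad\|p\|\le\eta,\quad\|b\|\le\|A\|+2\beta,\\ \alpha\|u-p\|^2\le\langle Au+b,u-p\rangle.\end{gathered}\tag{15}$$

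Otherwise, letting $\eta\downarrow0$ and using compactness, we would get such a triple with $p=0$. It would have $\alpha\le\langle b,u\rangle$, contrary to (14). Fix this $\eta$.

The "only if" part of (a) follows from the Proposition. Conversely, let (3) and (11) hold and let $r_k<\eta$ infinitely often. Suppose that $r_k\not\to0$, and choose $c\in(0,\eta]$ with $r_i\ge c$ for infinitely many $i$. For each such $i$, the first $k>i$ with $r_k<\eta$ has $r_{k-1}\ge c$. Thus infinitely many $k$ satisfy

$$\|e_{k-1}\|\le\|e_k\|/c\quad\text{and}\quad\|e_{k+1}\|<\eta\|e_k\|.$$

By (6) and (11), along a subsequence of these indices,

$$(e_k,v_k,e_{k+1},v_{k+1})/\|e_k\|\to(u,a,p,b),\qquad B_ks_k/\|e_k\|\to-Au-b.$$

Here $(u,a),(p,b)\in T$, $\|u\|=1$ and $\|p\|\le\eta$. Since $m_{k-1}=O(\|e_k\|)$, relation (8) at step $k-1$ shows that the points $x_k$ satisfy (10). By the Lemma, $\langle Au,u\rangle=0$. The last two inequalities in (15) follow from (11) in the limit. This contradicts the choice of $\eta$ and proves (a).

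To prove (b), extend the cycle periodically to all indices. By (12) there is $\tau\in(0,1)$ such that

$$\mu_k:=\langle a_{k+1},u_k\rangle-\langle Au_k,u_{k+1}\rangle-\tau\langle a_{k+1},u_{k+1}\rangle>0\quad\text{for all }k.$$

Applying (13) to $S_2$, choose

$$(e_k,v_k,w_k)=\tau^k\big[(u_k,a_k,a_k+Au_k)+o(1)\big]\in S_2.$$

Put $x_k=\bar x+e_k$ and $b_k=f(\bar x)-f(x_k)-v_{k+1}$. Then

$$\tau^{-k}s_k=\tau u_{k+1}-u_k+o(1),\qquad\tau^{-k}b_k=-Au_k-\tau a_{k+1}+o(1).$$

Since $\langle Au_k,u_k\rangle=0$, we obtain $\tau^{-2k}\langle b_k,s_k\rangle=\tau\mu_k+o(1)$. For large $k$ define $B_k$ by the BFGS formula

$$B_k=I-\frac{s_ks_k^T}{\|s_k\|^2}+\frac{b_kb_k^T}{\langle b_k,s_k\rangle}.$$

Then $B_ks_k=b_k$, so (6) holds. Along each residue class modulo $l$, the vectors $\tau^{-k}s_k$ and $\tau^{-k}b_k$ converge to limits with positive inner product, and hence $B_k$ converges to a positive definite matrix. Discarding finitely many terms, we have a quasi-Newton sequence obeying (11). By (7),

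$$E_ks_k+w_{k+1}=w_{k+1}-v_{k+1}-Ae_{k+1}+o(\|e_k\|)=o(\tau^k)=o(\|s_k\|).$$

So (3) holds, while $r_k\to\tau>0$.

To prove (c), let $H$ be strongly subregular with constant $\kappa$. Suppose that a quasi-Newton sequence satisfies (3) and (11) but is not q-superlinear; we will produce a cycle. By (a), $r_k\ge\eta$ for all large $k$. Monotonicity gives $\langle v_{k+1},e_{k+1}\rangle\ge0$, so (6) and (11) imply

$$\alpha\|s_k\|^2\le\langle f(\bar x)-f(x_k),s_k\rangle+\langle v_{k+1},e_k\rangle.\tag{16}$$

Choose $L$ with $\|f(x_k)-f(\bar x)\|\le L\|e_k\|$ for all $k$. The right side of (16) is at most $(L+\beta)\|e_k\|\|s_k\|+L\|e_k\|^2$. Thus $s_k=O(\|e_k\|)$, and $\{r_k\}$ is bounded.

It follows from (6) that the pairs $(e_k,v_k)/\|e_k\|$ are bounded, and from (8) that all their cluster points are singular. Hence there is a bounded sequence of singular pairs with

$$(u_k,a_k)=(e_k,v_k)/\|e_k\|+o(1).$$

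Since $Ae_{k+1}+v_{k+1}\in H(x_{k+1})$, strong subregularity and (7) give, for large $k$,

$$\eta\|e_k\|\le\|e_{k+1}\|\le\kappa(\beta+\|A\|)\|s_k\|+o(\|e_k\|).$$

Therefore $\|s_k\|^2/(\|e_k\|\|e_{k+1}\|)$ stays away from zero. Divide (16) by $\|e_k\|\|e_{k+1}\|$ and use $\langle Au_k,u_k\rangle=0$. We find $\mu>0$ such that

$$\langle a_{k+1},u_k\rangle-\langle Au_k,u_{k+1}\rangle\ge\mu\quad\text{for all large }k.\tag{17}$$

By compactness of the unit sphere there are large $i<j$ with $(\sup_k\|a_k\|+\|A\|)\|u_i-u_j\|<\mu$. The left side of (17) for $k=i$ then remains positive when $u_i$ is replaced by $u_j$. So the pairs with indices $i+1,\dots,j$ form a cycle. ∎

Part (a) makes no assumption on $A$ or $H$. One consequence concerns r-superlinear convergence, $\|e_k\|^{1/k}\to0$, which forces $\liminf r_k=0$. For definable monotone $F$ and matrices obeying (11), an r-superlinear quasi-Newton sequence is q-superlinear exactly when (3) holds.

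Monotonicity without definability is not enough for Theorem 2 or Theorem 3(a). On $\mathbb R$, let $f(x)=x$ and let $F$ be the maximal monotone staircase

$$F(x)=\{0\}\ \text{ for }x\le0,\qquad F(x)=\{2^j\}\ \text{ for }2^{j-1}<x<2^j,\qquad F(2^j)=[2^j,2^{j+1}],$$

where $j\in\mathbb Z$. Every strictly decreasing sequence of powers of $2$ satisfies (2) with $B_k=(x_k+x_{k+1})/(x_k-x_{k+1})\in[1,3]$. Moreover $-E_ks_k=2x_{k+1}\in F(x_{k+1})$. Thus (3) holds for any mixture of fast and slow steps, although $A=1$.

The next theorem shows that, for bounded matrices, almost every perturbation removes this behavior. Applying Rademacher's theorem to the resolvent is a device of Mignot [13]; for a related genericity result in convex optimization see [11].

**Theorem 4** (generic Dennis-Moré for monotone mappings). *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, let $g:\mathbb R^n\to\mathbb R^n$ be $C^1$, and put $f(x)=g(x)+\lambda x-p$. For almost every $(\lambda,p)\in\mathbb R\times\mathbb R^n$, the following holds at every solution $\bar x$ of (1): a quasi-Newton sequence with bounded $\{B_k\}$ is q-superlinear if and only if it satisfies (3). If $Dg$ is everywhere positive definite, the same is true for $\lambda=0$ and almost every $p$.*

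**Proof.** By Minty's theorem, $J=(I+F)^{-1}$ is a monotone nonexpansive function on $\mathbb R^n$. At a point $z$ where $J$ is differentiable, let $W=DJ(z)$ and let $P$ be the orthogonal projector onto the range of $W$. If $Wh=0$, then $\langle Wy,y+th\rangle=\langle W(y+th),y+th\rangle\ge0$ for all $y$ and $t$, so $Ph=0$. Comparing dimensions, $\ker W=\ker P$.

Call $(\lambda,z)$ regular if $J$ is differentiable at $z$ and the matrix

$$P\big(Dg(J(z))+\lambda I\big)P+I-P\tag{18}$$

is nonsingular. The regular pairs form a Borel set, and at each point of differentiability at most $n$ values of $\lambda$ are excluded. By the theorems of Rademacher and Fubini, almost every pair is regular. The function

$$\Phi(\lambda,z)=\big(\lambda,\ g(J(z))+\lambda J(z)+z-J(z)\big)$$

from $\mathbb R^{n+1}$ to itself is locally Lipschitz, so it maps the nonregular pairs onto a null set.

Take $(\lambda,p)$ outside that set and a solution $\bar x$ of (1), and put $\bar z=\bar x-f(\bar x)$. Then $J(\bar z)=\bar x$ and $\Phi(\lambda,\bar z)=(\lambda,p)$, so $(\lambda,\bar z)$ is regular. Let $W$ and $P$ correspond to $\bar z$.

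Only the sufficiency of (3) needs proof. If $\{B_k\}$ is bounded and (3) holds, the vectors $v_{k+1}$ and $w_{k+1}$ in (8) are $O(m_k)$. Both lie in $G(x_{k+1})$, and therefore

$$x_{k+1}=J(\bar z+e_{k+1}+v_{k+1})=J(\bar z+e_{k+1}+w_{k+1}).$$

Expanding $J$ at $\bar z$ gives

$$e_{k+1}=W(e_{k+1}+v_{k+1})+o(m_k)=W(e_{k+1}+w_{k+1})+o(m_k).$$

Hence $(I-P)e_{k+1}=o(m_k)$ and, because $\ker W=\ker P$, also $P(v_{k+1}-w_{k+1})=o(m_k)$. Together with (8), this yields $(PAP+I-P)e_{k+1}=o(m_k)$. The matrix here is (18). So $e_{k+1}=o(m_k)$, that is, $r_k\to0$.

If $Dg$ is everywhere positive definite, then $(0,z)$ is regular at every point of differentiability of $J$. The same argument applies with $z\mapsto g(J(z))+z-J(z)$ in place of $\Phi$. ∎

We come finally to the conjecture. Let $F=N_C$, where $C\subset\mathbb R^n$ is a convex polyhedron, and let $K$ be the critical cone. The reduction lemma [9, Lemma 2E.4] states that, for $(h,v)$ near the origin,

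$$v\in G(\bar x+h)\iff v\in N_K(h).\tag{19}$$

To apply it to the iterates we assume $B_ks_k\to0$. Without some such assumption, (5) is not even necessary. For $C=[0,\infty)$ and $f\equiv1$, the q-superlinear sequence $x_k=1/(k+1)!$ satisfies (2) with $B_k=-1/s_k$, but $K=\{0\}$ and $N_K(e_{k+1})$ is empty.

**Theorem 5** (Dennis-Moré for polyhedral variational inequalities). *Let $F=N_C$ for a convex polyhedron $C\subset\mathbb R^n$, and let $f$ be differentiable at the solution $\bar x$.*

*(a) Condition (5) characterizes q-superlinear convergence among the quasi-Newton sequences with $B_ks_k\to0$ if and only if*

$$Au\notin N_K(u)-N_K(u)\quad\text{for all nonzero }u\in K.\tag{20}$$

*The same statement holds for the class of quasi-Newton sequences with bounded $\{B_k\}$.*

*(b) The singular pairs are the pairs $(u,a)$ with $\|u\|=1$ and $a,\,a+Au\in N_K(u)$. Let $H$ be strongly subregular. Then (5) characterizes q-superlinear convergence among the quasi-Newton sequences obeying (11) for some $\alpha,\beta$ if and only if there is no cycle of singular pairs. There is no cycle when $\langle Ah,h\rangle\ge0$ for all $h\in K$, in particular when $f$ is monotone.*

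**Proof.** Let $B_ks_k\to0$. Then $v_{k+1}\to0$, and any vectors $w_{k+1}=-E_ks_k+o(\|s_k\|)$ also tend to zero. By (19), conditions (3) and (5) are therefore equivalent. In particular, (5) is necessary for q-superlinear convergence.

Suppose that (5) holds and $r_k\not\to0$. Along a subsequence, $m_k=O(\|e_{k+1}\|)$ and $e_{k+1}/\|e_{k+1}\|\to u\in K$. By (19) and since $K$ is a polyhedral cone, we have $v_{k+1},w_{k+1}\in N_K(e_{k+1})\subset N_K(u)$ for large $k$ in this subsequence. Dividing (8) by $\|e_{k+1}\|$ shows that $Au$ lies in the subspace $N_K(u)-N_K(u)$. So (20) fails.

Conversely, if (20) fails, there are $u\ne0$ and $a$ with $a,\,a+Au\in N_K(u)$. For large $k$ put

$$x_k=\bar x+2^{-k}u,\qquad B_k=\big(f(\bar x)-f(x_k)-2^{-k-1}a\big)s_k^T/\|s_k\|^2.$$

These matrices are bounded, and (19) gives (6) with $v_{k+1}=2^{-k-1}a$. By (7), $E_ks_k+2^{-k-1}(a+Au)=o(\|s_k\|)$. So (5) holds, while $r_k=1/2$. This proves (a).

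By (19), the set $S_2$ coincides near the origin with the closed cone $\{(h,v,w)\mid v,w\in N_K(h)\}$. This gives the description of the singular pairs. The mapping $N_C$ is semialgebraic and monotone, so the equivalence in (b) follows from Theorem 3.

Finally, let $\langle Ah,h\rangle\ge0$ on $K$, and let $(u,a)$ and $(u',a')$ be singular. Since $\langle Au,u\rangle=0$ and $u+tu'\in K$ for $t\ge0$, we have $\langle Au,u'\rangle+\langle Au',u\rangle\ge0$. Since $a'+Au'$ belongs to the polar cone of $K$,

$$\langle a',u\rangle\le-\langle Au',u\rangle\le\langle Au,u'\rangle.$$

Thus no inequality of the form (12) can hold. ∎

Condition (20) says that $Au$ is never orthogonal to the smallest face of $K$ containing $u$. It holds under the second-order sufficient condition, $\langle Au,u\rangle>0$ for nonzero $u\in K$. It also holds under strong metric regularity of $H$. Indeed, if $u\neq0$ and $a,\,a+Au\in N_K(u)$, then (19) shows that $H^{-1}(t(a+Au))$ contains both $\bar x$ and $\bar x+tu$ for small $t>0$, so $H^{-1}$ has no single-valued localization.

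Strong subregularity does not imply (20), and we close with two counterexamples to the conjecture. In both, $C=K=\mathbb R^2_+$, $f(x)=Ax$, and $\bar x=0$ is the only solution. The graph of $H$ is a finite union of convex polyhedra, so $H$ is strongly subregular [9, Section 3I].

In the first example the problem is monotone and the matrices are constant:

$$A=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\qquad B_k=\begin{pmatrix}0&2\\-2&1\end{pmatrix},\qquad x_k=(2^{-k},0).$$

Here $f(x_k)+B_ks_k=0$ and $-E_ks_k=(0,-2^{-k-1})\in N_K(e_{k+1})$. The numerator in (5) vanishes for every $k$, yet $r_k=1/2$.

In the second example the matrices are symmetric and obey (11), so each subproblem (2) has exactly one solution:

$$A=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad B_k=\begin{pmatrix}1&2\\2&6\end{pmatrix}\ \text{for even }k,\qquad B_k=\begin{pmatrix}6&2\\2&1\end{pmatrix}\ \text{for odd }k.$$

Let $x_k=(2^{-k},0)$ for even $k$ and $x_k=(0,2^{-k})$ for odd $k$. Then $f(x_k)+B_ks_k=0$ and $-E_ks_k=Ax_{k+1}\in N_K(e_{k+1})$. Again (5) holds and $r_k=1/2$.

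Thus the conjecture holds for strongly subregular monotone problems solved with bounded, uniformly positive definite matrices. It fails if either the monotonicity of the problem or the definiteness of the matrices is dropped.

**References**

[1] S. Adly and H. V. Ngai, Quasi-Newton methods for solving nonsmooth equations: generalized Dennis-Moré theorem and Broyden's update, *J. Convex Anal.* 25 (2018), 1075–1104.

[2] P. T. Boggs, J. W. Tolle and P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, *SIAM J. Control Optim.* 20 (1982), 161–171.

[3] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007), 556–572.

[4] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Appl. Math. Optim.* 29 (1994), 161–186.

[5] R. Cibulka, A. L. Dontchev and M. H. Geoffroy, Inexact Newton methods and Dennis-Moré theorems for nonsmooth generalized equations, *SIAM J. Control Optim.* 53 (2015), 1003–1019.

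[6] R. Cibulka, A. L. Dontchev and A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, *J. Math. Anal. Appl.* 457 (2018), 1247–1282; arXiv:1701.02078.

[7] J. E. Dennis, Jr. and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974), 549–560.

[8] A. L. Dontchev, Generalizations of the Dennis-Moré theorem, *SIAM J. Optim.* 22 (2012), 821–830.

[9] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, 2009.

[10] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[11] D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.* 139 (2011), 2519–2527.

[12] D. Fernández, A. F. Izmailov and M. V. Solodov, Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization, *SIAM J. Optim.* 20 (2010), 3312–3334.

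[13] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976), 130–185.

[14] B. S. Mordukhovich and W. Ouyang, Higher-order metric subregularity and its applications, *J. Global Optim.* 63 (2015), 777–795.

[15] E. Sarabi, Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization, arXiv:2007.06187.

[16] H. Whitney, Tangents to an analytic variety, *Ann. of Math.* 81 (1965), 496–549.

[17] Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313.
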